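# On undersmoothed $M$-estimation in single-index regression: a transition at bandwidth $n^{-2/5}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the limit law of the leave-one-out kernel $M$-estimator of a single index for nonrandom bandwidths $h$ anywhere between $n^{-1+\eta}$ and $n^{-\eta}$. The trimming set is fixed, the covariates are bounded and have a density, the response has all moments, and the model, contrast and kernel are smooth. Around a nonrandom centre, the usual root-$n$ law holds if and only if $nh^3\to\infty$. A second normal law, with rate $nh^{3/2}$, holds down to $h\asymp n^{-2/5}$. There the criterion ceases to be locally quadratic, and the limit is the location of the maximum of a stationary Gaussian field with parabolic drift. For smaller bandwidths the estimator is normal once more, through an extreme value mechanism. Its rate is $n^{1/2}\{h\log(1/(nh^{5/2}))\}^{1/4}$, and its variance is a multiple of the inverse Hessian, whatever the contrast. In this last range, estimators computed from one sample with two distinct proportional bandwidths are asymptotically independent.

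**Key words:** semiparametric $M$-estimator, single-index model, undersmoothing, degenerate $U$-process, extremes of Gaussian fields.

**MSC:** 62G08, 62G20, 60G70.

## 1 Introduction

Let $(Y_i,X_i)$, $1\le i\le n$, be a random sample distributed as $(Y,X)$, where $X=(X^{(1)},Z^\top)^\top$ and $Z\in\mathbb R^p$. Write $X\theta=X^{(1)}+Z^\top\theta$. The single-index model states that $E(Y\mid X)=E(Y\mid X\theta_0)$ for some $\theta_0\in\Theta\subset\mathbb R^p$. Given a contrast $-\psi$ and a trimming set $A$, one estimates $\theta_0$ by

$$
\widehat\theta=\arg\max_{\theta\in\Theta}S(\theta),\qquad S(\theta)=\sum_{i=1}^n\psi\big(Y_i,\widehat r^{\,i}_{\theta,h}(X_i\theta)\big)I_A(X_i),\tag{1.1}
$$

where

$$
\widehat r^{\,i}_{\theta,h}(v)=\frac{\sum_{j\ne i}Y_jK_h(v-X_j\theta)}{\sum_{j\ne i}K_h(v-X_j\theta)},\qquad K_h=h^{-1}K(\cdot/h).
$$

Least squares (Ichimura (1993)) and the binary likelihood (Klein and Spady (1993)) are the best known choices of $\psi$.

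Delecroix, Hristache and Patilea (2004), hereafter DHP, treat a general $\psi$. They obtain one and the same root-$n$ law for bandwidths between $n^{-1/4}$ and $n^{-1/8}$, and they suggest that their framework allows no wider range. In their Appendix E they also use (1.1) as a pilot estimator, with any $h\in[n^{-1/2+\eta},n^{-\eta}]$, and prove only a slow polynomial rate for it. We ask what this estimator actually does on the rest of that range, and below it.

We answer for nonrandom $h\in[n^{-1+\eta},n^{-\eta}]$ and a fixed set $A$. Our conditions, listed in Appendix A, are stronger than those of DHP: bounded covariates with a density, all moments, and infinite differentiability. We do not study data-driven bandwidths.

The main finding is a change of mechanism at $h\asymp n^{-2/5}$, a point inside the pilot range of DHP. If $nh^{5/2}\to0$, then

$$
\sqrt n\,\Big\{p\,h\log\frac1{nh^{5/2}}\Big\}^{1/4}(\widehat\theta-\theta_h)\xrightarrow{\mathcal D}\mathcal N(0,\sigma H^{-1}).\tag{1.2}
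$$

Here $-H$ is the Hessian of the population criterion, $\sigma$ is an explicit scalar, and $\theta_h$ is nonrandom. For $h=n^{-\alpha}$ with $2/5<\alpha<2/3$, one may replace $\theta_h$ by $\theta_0$. The law (1.2) does not come from a central limit theorem for the score. It is the law of the position of the highest among many peaks of $S$. Multiplying $h$ by any fixed constant other than one produces an asymptotically independent estimator.

Section 2 compares this with earlier work. Section 3 presents the decomposition of $S$ on which the proofs rest, and Section 4 contains the theorems. The constants are computed for least squares in Section 5, and Section 6 concludes. Assumptions and technical proofs are in the appendices.

## 2 Motivations

### 2.1 Bandwidth ranges

Table 1 shows the exponents $\alpha$, for $h=n^{-\alpha}$, covered by limit theorems for criteria of type (1.1). Its first four rows are as reported by DHP.

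**Table 1.** Bandwidth ranges with a known limit law. The regularity conditions differ between rows.

| | range of $\alpha$ |
|---|---|
| Ichimura (1993) | $(1/8,1/7)$ |
| Klein and Spady (1993) | $(1/8,1/6)$ |
| Härdle, Hall and Ichimura (1993) | $1/5$ |
| DHP | $(1/8,1/4)$ |
| this paper | $(0,1)$ |

For local linear profile least squares, Liang, Liu, Li and Tsai (2010) give a sufficient condition for root-$n$ normality that is close to $nh^3\to\infty$. The sufficiency of that condition below is therefore to be expected. The undersmoothed range of Carroll, Fan, Gijbels and Wand (1997) concerns a different, iterative procedure, analysed in a root-$n$ neighbourhood of $\theta_0$. The recent expansions of Xu, Jia, Chen and Chen (2026), for a residual likelihood under Gaussian design, require $nh^5\to\infty$ for the link bandwidth. All these estimators are asymptotically linear.

### 2.2 Small bandwidths with the parameter inside the kernel

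The closest theory beyond asymptotic linearity is the small bandwidth asymptotics of Cattaneo, Crump and Jansson (2014), in which a degenerate $U$-statistic adds to the variance. Cattaneo and Jansson (2018) study the biases that undersmoothing causes in nonlinear two-step estimators. Cattaneo, Jansson and Nagasawa (2025) treat pairwise difference $M$-estimators whose criterion is convex and whose kernel weights do not involve the parameter. In their problem one sandwich formula holds over the whole small bandwidth range.

Parts (i) and (ii) of our Theorem 4.1 are the analogue of that formula. In (1.1), however, $\theta$ decides which observations are neighbours. Moving $\theta$ by a large multiple of $h$ renews most pairs of neighbours, so the degenerate term is a random field with correlation length $h$. The sandwich formula fails once the estimation error reaches that length. At $h=n^{-1/2}$, for instance, it predicts an error of order $n^{-1/4}$, whereas the true order is $n^{-3/8}(\log n)^{-1/4}$.

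A stationary Gaussian field with weak parabolic drift is a classical object in Burgers turbulence. The normal law for its maximizer goes back to Kida (1979); see Molchanov, Surgailis and Woyczynski (1995) for a rigorous treatment. Lemma E.1 is a version of that result, and we claim no novelty for its principle. Noise and curvature compete in a similar way in kernel mode estimation (see Grund and Hall (1995)). Our task is to show that the nonlinear criterion (1.1) contains such a field, and to approximate it well enough to tell its highest peaks apart.

## 3 Methodology

From now on the assumptions of Appendix A hold and, for a fixed $\eta\in(0,1/2)$,

$$
n^{-1+\eta}\le h\le n^{-\eta}.\tag{3.1}
$$

Let $f_\theta$ be the density of $X\theta$, and let $r_\theta(v)$ and $v_\theta(v)$ be the mean and variance of $Y$ given $X\theta=v$. Put $T=X\theta_0$, $f=f_{\theta_0}$, $r=r_{\theta_0}$ and $\delta=\theta-\theta_0$. Write $\psi_2,\psi_{22}$ for the derivatives of $\psi$ in its second argument, and define

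$$
\begin{gathered}
\varepsilon=Y-r(T),\qquad \xi=I_A(X)\psi_2(Y,r(T)),\qquad \kappa=-I_A(X)E[\psi_{22}(Y,r(T))\mid X],\\
D=r'(T)\{Z-E(Z\mid T)\},\qquad \ell=\xi D-\varepsilon E(\kappa D\mid T),\\
H=E(\kappa DD^\top),\qquad\Sigma=E(\ell\ell^\top).
\end{gathered}
$$

We assume the first orthogonality condition of DHP, $E(\xi\mid X)=0$. Their second condition, with their trimming by a function of $T$, gives

$$
E(\kappa D\mid T)=0.\tag{3.2}
$$

Under (3.2), $H^{-1}\Sigma H^{-1}$ is their asymptotic variance. We use (3.2) only where we say so.

Let $a=\xi/f(T)$, $b=E(\kappa\mid T)/f(T)$ and $L=K*K$. A subscript $i$ indicates evaluation at the $i$th observation. Define

$$
Q_{ij}(v)=(a_i\varepsilon_j+a_j\varepsilon_i)K(v)-\tfrac12(b_i+b_j)\varepsilon_i\varepsilon_jL(v),
$$

$$
U(\theta)=\frac1{(n-1)h}\sum_{i<j}Q_{ij}\Big(\frac{X_i\theta-X_j\theta}h\Big).
$$

Let $G$ be the centred stationary Gaussian field on $\mathbb R^p$ with covariance function

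$$
R(s)=\frac12\iint f(t)^2\,E\big[Q_{12}(v)\,Q_{12}\big(v+(Z_1-Z_2)^\top s\big)\,\big|\,T_1=T_2=t\big]\,dv\,dt.\tag{3.3}
$$

Finally, set

$$
\sigma^2=R(0),\qquad\Gamma=-\nabla^2R(0),\qquad c_n=nh^{5/2},\qquad e_n=h+(nh)^{-1/2}.
$$

Note that $n^{-1/3}\le e_n\le2n^{-\eta/2}$. By Lemma D.1, $\Gamma$ is positive definite.

An event is *overwhelming* if the probability of its complement decreases faster than every power of $n$. Following Erdős, Knowles and Yau (2013), we write $W\prec W'$, or $W=O_\prec(W')$, if $\{|W|\le n^\gamma W'\}$ is overwhelming for every $\gamma>0$, uniformly in all indices. The letter $C$ denotes a constant that may change from line to line.

Proposition C.2 shows that, on an overwhelming event and for all $\theta\in\Theta$ simultaneously,

$$
S(\theta)=S_0+nM_n(\theta)+\delta^\top\sum_i\ell_i+U(\theta)+\rho_n(\theta),\qquad\rho_n(\theta)\prec\sqrt n\,(e_n+|\delta|)^{3/2}.\tag{3.4}
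$$

Here $S_0$ is free of $\theta$, and $M_n$ is smooth and nonrandom. By Lemma C.1, the maximizer $\theta_h$ of $M_n$ satisfies $\theta_h-\theta_0=O(e_n^2)$, and

$$
M_n(\theta_h)-M_n(\theta)\ge|\theta-\theta_h|^2/C\ \text{ on }\Theta,\qquad\nabla^2M_n(\theta)=-H+O(e_n)\ \text{ if }|\theta-\theta_h|\le e_n.\tag{3.5}
$$

We have $\sum_i\ell_i\prec\sqrt n$, and Lemma D.2 gives $\sup_\Theta|U|\prec h^{-1/2}\le\sqrt n\,e_n$. Hence $S(\widehat\theta)\ge S(\theta_h)$ implies

$$
n|\widehat\theta-\theta_h|^2\prec\sqrt n\,(e_n+|\widehat\theta-\theta_h|).
$$

It follows that $|\widehat\theta-\theta_h|\prec n^{-1/4}e_n^{1/2}\le n^{-1/12}e_n$. We may therefore work in the ball $|\theta-\theta_h|\le e_n$. There we use the rescaled quantities

$$
G_n(s)=\sqrt h\,U(\theta_h+hs),\qquad\widehat s=(\widehat\theta-\theta_h)/h.
$$

### 3.1 The case $c_n\to\infty$

Let $\tau_n=\sqrt n+h^{-3/2}$. Proposition C.2 gives $\nabla\rho_n(\widehat\theta)=o_P(\tau_n)$. The equation $\nabla S(\widehat\theta)=0$ becomes

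$$
n\{H+o_P(1)\}(\widehat\theta-\theta_h)=\sum_i\ell_i+h^{-3/2}\nabla G_n(\widehat s)+o_P(\tau_n).
$$

By Lemma D.2, $\sup_{s\ne0}|\nabla G_n(s)-\nabla G_n(0)|/|s|=O_P(1)$. Replacing $\widehat s$ by $0$ on the right thus costs $O_P(c_n^{-1})\,n|\widehat\theta-\theta_h|$, which the left side absorbs. Consequently

$$
nH(\widehat\theta-\theta_h)=\sum_i\ell_i+h^{-3/2}\nabla G_n(0)+o_P(\tau_n).\tag{3.6}
$$

### 3.2 The case $c_n=O(1)$

Now $e_n\sim(nh)^{-1/2}$, so that $\sqrt h\,\rho_n\prec e_n^{1/2}$ in the ball. Multiply (3.4) by $\sqrt h$ and compare $\widehat\theta$ with $\theta_h$ again. This gives $c_n|\widehat s|^2\prec1+h^{1/4}c_n^{1/2}|\widehat s|$. With $\iota=\eta/100$, it follows that $\widehat s$ lies, with overwhelming probability, in

$$
\mathcal W=\{s:|s|\le n^\iota c_n^{-1/2}\}.
$$

On $\mathcal W$ we have $|hs|\le e_n$. By (3.4) and (3.5), $\sqrt h\,S(\theta_h+hs)$ equals, up to a term free of $s$,

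$$
\widetilde G_n(s)+O_\prec\big(e_n^{1/2}+n^\iota h^{1/4}+n^{2\iota}e_n\big)=\widetilde G_n(s)+o_P(n^{-\iota}),\tag{3.7}
$$

uniformly on $\mathcal W$, where $\widetilde G_n(s)=G_n(s)-\frac12c_ns^\top Hs$.

## 4 The main results

Let $K_1=\int u^2K(u)\,du$ and $K_2=\int K^2$. Lemma C.1 gives

$$
\theta_h=\theta_0+\beta_1h^2+\frac{\beta_2}{nh}+O\Big(h^4+\frac1{(nh)^2}+\frac1n\Big),\tag{4.1}
$$

where

$$
\begin{aligned}
\beta_1&=-\frac{K_1}2H^{-1}E\big[\kappa D\,(r''+2r'f'/f)(T)\big],\\
\beta_2&=\frac{K_2}2H^{-1}\,\nabla_\theta E\Big[I_A(X)\,\psi_{22}(Y,r_\theta(X\theta))\frac{v_\theta(X\theta)}{f_\theta(X\theta)}\Big]_{\theta=\theta_0}.
\end{aligned}
$$

Under (3.2), $\beta_1=0$.

**Theorem 4.1** *Let the assumptions of Appendix A hold, and let $h$ be nonrandom and satisfy (3.1).*

*(i) If $nh^3\to\lambda\in(0,\infty]$, then*
$$\sqrt n\,(\widehat\theta-\theta_h)\xrightarrow{\mathcal D}\mathcal N\big(0,H^{-1}(\Sigma+\Gamma/\lambda)H^{-1}\big).$$

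*(ii) If $nh^3\to0$ and $nh^{5/2}\to\infty$, then*
$$nh^{3/2}(\widehat\theta-\theta_h)\xrightarrow{\mathcal D}\mathcal N\big(0,H^{-1}\Gamma H^{-1}\big).$$

*(iii) If $nh^{5/2}\to\lambda\in(0,\infty)$, then*
$$h^{-1}(\widehat\theta-\theta_h)\xrightarrow{\mathcal D}\arg\max_{s\in\mathbb R^p}\big\{G(s)-\tfrac\lambda2s^\top Hs\big\}.$$

*(iv) If $c_n=nh^{5/2}\to0$, then*
$$\sqrt n\,\{ph\log(1/c_n)\}^{1/4}(\widehat\theta-\theta_h)\xrightarrow{\mathcal D}\mathcal N(0,\sigma H^{-1}).$$

**Proof.** By Lemma D.3, $(n^{-1/2}\sum_i\ell_i,\nabla G_n(0))$ converges to a pair of independent centred normal vectors with variances $\Sigma$ and $\Gamma$. So (3.6) proves (i) and (ii).

In case (iii), (3.7) and Lemma D.2 give $\widehat s=O_P(1)$. Also $G_n$ converges in law to $G$, locally uniformly. The drifted limit tends to $-\infty$ at infinity. Its maximizer is almost surely unique, since a continuous Gaussian process with nondegenerate increments cannot attain its supremum twice (Kim and Pollard (1990), Lemma 2.6). The argmax continuous mapping theorem gives (iii).

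Part (iv) is the case $k=1$, $\lambda_1=1$ of the next theorem. ■

**Theorem 4.2** *Under the conditions of Theorem 4.1(iv), fix distinct positive numbers $\lambda_1,\dots,\lambda_k$. Let $\widehat\theta_j$ be the estimator (1.1) with bandwidth $\lambda_jh$, all computed from the same sample. Then the vectors*

$$
\sqrt n\,\{ph\log(1/c_n)\}^{1/4}(\widehat\theta_j-\theta_{\lambda_jh}),\qquad1\le j\le k,
$$

*converge jointly to independent vectors with laws $\mathcal N(0,\sigma\lambda_j^{-1/2}H^{-1})$.*

**Proof.** Begin with $k=1$ and $\lambda_1=1$. Let $u=u(m)\sim(2p\log m)^{1/2}$ be the level that Appendix E associates with the field $G/\sigma$. Choose $m\to\infty$ so that $m^2u=\sigma/c_n$. Then $u^2\sim p\log(1/c_n)$ and

$$
hm\sim\sigma^{1/2}n^{-1/2}\{ph\log(1/c_n)\}^{-1/4}.
$$

We must show that $\widehat s/m$ converges in law to $\pi=\mathcal N(0,H^{-1})$. With $\widetilde G(s)=G(s)-\frac12c_ns^\top Hs$, the choice of $m$ gives

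$$
(u/\sigma)\,\widetilde G(mx)-u^2=u\{G(mx)/\sigma-u\}-\tfrac12x^\top Hx.\tag{4.2}
$$

Let $B$ be a bounded box or the complement of one. Choose $n^{-2}$-nets $\mathcal S_1$ of $\mathcal W\cap mB$ and $\mathcal S_0$ of $\mathcal W\setminus mB$, each with at most $n^C$ points. By Lemma D.2, passing to these nets changes the suprema of $\widetilde G_n$ and $\widetilde G$ by $o_P(n^{-\iota})$. So, by (3.7),

$$
P(\widehat s\in mB)\le P\Big(\max_{\mathcal S_1}\widetilde G_n-\max_{\mathcal S_0}\widetilde G_n\ge-n^{-\iota}\Big)+o(1).
$$

Put $\Lambda=n^{2\iota}$ and $F_l(y)=\Lambda^{-1}\log\sum_{s\in\mathcal S_l}\exp(\Lambda y_s)$ for $l=0,1$. This function is within $C\Lambda^{-1}\log n$ of $\max_{\mathcal S_l}y_s$. For $j\le3$, the absolute values of its partial derivatives of order $j$ sum to at most $C\Lambda^{j-1}$.

Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ below $-3$ and to $1$ above $-2$. Apply Lemma D.3 to $\chi(n^\iota(F_1-F_0))$, with its argument shifted by the drift. The error is $O(n^{6\iota}e_n^{1/3})=o(1)$. Therefore

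$$
P(\widehat s\in mB)\le P\Big(\sup_{\mathcal W\cap mB}\widetilde G-\sup_{\mathcal W\setminus mB}\widetilde G\ge-5n^{-\iota}\Big)+o(1).
$$

The radius of $\mathcal W/m$ tends to infinity, and $un^{-\iota}\to0$. By (4.2) and Lemma E.1, the two suprema, once normalized, converge to independent Gumbel variables. The first exceeds the second with probability $\pi(B)$. Thus $\limsup P(\widehat s\in mB)\le\pi(B)$. The same holds for the complement of $B$, so $P(\widehat s\in mB)\to\pi(B)$.

For general $k$, bandwidth $\lambda_jh$ amounts to bandwidth $h$ with the kernel $K(\cdot/\lambda_j)/\lambda_j$. This replaces $Q_{12}$ by $Q_{12}(\cdot/\lambda_j)/\lambda_j$ and $\sigma$ by $\sigma\lambda_j^{-1/2}$. The corresponding scales $m_j$ have bounded ratios. Apply Lemma D.3 to the product of the $k$ smoothed indicators. Lemma D.1 verifies the correlation condition of Lemma E.1, and we obtain

$$
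\limsup P(\widehat s_j\in m_jB_j\text{ for all }j)\le\prod_j\pi(B_j).
$$

Each side sums to one, before the limit is taken, over the $2^k$ choices of a box or its complement. Hence each probability converges to the stated product. ■

When $nh^3\to\infty$, (3.6) shows that these same centred estimators differ by only $o_P(n^{-1/2})$. When $nh^{5/2}\to0$, averaging them over $k$ nearly equal bandwidths divides the asymptotic variance by nearly $k$.

**Corollary 4.3** *Under the conditions of Theorem 4.1, suppose that $nh^4\to0$, or that (3.2) holds and $nh^8\to0$. Then $\sqrt n(\widehat\theta-\theta_0)$ is bounded in probability if and only if $\liminf nh^3>0$. It converges to $\mathcal N(0,H^{-1}\Sigma H^{-1})$ if and only if $nh^3\to\infty$.*

**Proof.** Every subsequence has a further subsequence along which one of (i)–(iv) applies. In case (i), (4.1) gives $\sqrt n(\theta_h-\theta_0)\to0$, and $\Gamma/\lambda=0$ only for $\lambda=\infty$. In the other cases the rate is slower than $\sqrt n$ and the limit has no atom. For (iii), this is because $\nabla G(s)$ has a density at each fixed $s$. In these cases $\widehat\theta$ cannot be within $O_P(n^{-1/2})$ of any nonrandom sequence. ■

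Table 2 follows from Theorem 4.1 and (4.1).

**Table 2.** Behaviour of $\widehat\theta-\theta_0$ for $h=n^{-\alpha}$, under Appendix A and (3.2). The last row assumes $\beta_2\ne0$.

| $\alpha$ | order of the error | limit |
|---|---|---|
| $(1/8,1/3)$ | $n^{-1/2}$ | usual normal law |
| $1/3$ | $n^{-1/2}$ | normal, larger variance |
| $(1/3,2/5)$ | $n^{-1+3\alpha/2}$ | normal, variance $H^{-1}\Gamma H^{-1}$ |
| $2/5$ | $n^{-2/5}$ | maximizer of a drifted Gaussian field |
| $(2/5,2/3)$ | $n^{-1/2+\alpha/4}(\log n)^{-1/4}$ | normal, variance proportional to $H^{-1}$ |
| $[2/3,1)$ | $n^{-1+\alpha}$ | the constant $\beta_2$ |

## 5 An example

Take $\psi(y,r)=-(y-r)^2/2$ and a constant conditional variance $v_0>0$. Let $A$ retain the observations with $T\in[t_0,t_1]$. Then (3.2) holds, and

$$
H=E\big[I_A(X)\,r'(T)^2\operatorname{var}(Z\mid T)\big],\qquad\Sigma=v_0H.
$$

Put $\bar K=2K-K*K$. For $T_1=T_2=t\in[t_0,t_1]$ we have $Q_{12}=\varepsilon_1\varepsilon_2\bar K/f(t)$. Hence

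$$
\sigma^2=\frac{v_0^2(t_1-t_0)}2\int\bar K^2,\qquad\Gamma=v_0^2\int(\bar K')^2\int_{t_0}^{t_1}\operatorname{var}(Z\mid T=t)\,dt.
$$

Let $\mu(t)=E(Z\mid T=t)$. At $\theta_0$, the gradient of $v_\theta(X\theta)$ vanishes, and that of $f_\theta(X\theta)$ has conditional mean $-\mu'(T)f(T)$ given $T$. Therefore

$$
\beta_2=-\tfrac12K_2v_0\,H^{-1}\{\mu(t_1)-\mu(t_0)\}.
$$

All six rows of Table 2 thus occur as soon as $\mu(t_0)\ne\mu(t_1)$.

## 6 Conclusions

The criterion (1.1) contains a random field of height $h^{-1/2}$ and correlation length $h$. Under our assumptions, the slope of this field overtakes the usual score at $h\asymp n^{-1/3}$. Its curvature overtakes the population curvature at $h\asymp n^{-2/5}$. Below that point the estimator remains consistent and asymptotically normal, but its law comes from the extremes of the field, and a proportional change of bandwidth renews its random error completely.

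Discrete covariates, which DHP allow, are not covered. With them $R(s)$ need not vanish at infinity, and Lemma E.1 does not apply.

## A Appendix: definitions and assumptions

We identify $x$ with $(t,z)$, where $t=x\theta_0$, so that $x\theta=t+z^\top\delta$.

**Assumption A.1** The observations are i.i.d. and $E(Y\mid X)=r(T)$. The set $\Theta\subset\mathbb R^p$, $p\ge1$, is compact, and $\theta_0$ is an interior point.

**Assumption A.2** The vector $(T,Z)$ is bounded and has a density $g(t,z)$. The functions $g$, $r$ and $E(Y^k\mid T=t,Z=z)$, $k\ge2$, have versions that are infinitely differentiable in $t\in\mathbb R$. Each of them, and each of their $t$-derivatives, is bounded in $(t,z)$.

**Assumption A.3** The set $A$ is bounded and Borel. Each section $A_z=\{t:(t,z)\in A\}$ has at most $k_0$ connected components. For some $c>0$, $f_\theta(x\theta)\ge c$ for all $x\in A$ and $\theta\in\Theta$.

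**Assumption A.4** The function $\psi(y,\cdot)$ is infinitely differentiable on an open interval $J$ containing the closure of $\{r_\theta(x\theta):x\in A,\theta\in\Theta\}$. On compact subsets of $J$, it and each of its derivatives are bounded by a polynomial in $|y|$. Moreover $E(\xi\mid X)=0$. The functions $\kappa$, $E(\xi^2\mid X)$ and $E(\xi\varepsilon\mid X)$ are Lipschitz in $t$ on the components of $A_z$, uniformly in $z$.

**Assumption A.5** The kernel $K$ is a symmetric, infinitely differentiable probability density with compact support.

**Assumption A.6** The point $\theta_0$ is the only maximizer on $\Theta$ of $M(\theta)=E[I_A(X)\psi(Y,r_\theta(X\theta))]$. The matrix $H$ is positive definite, and $\sigma>0$.

Since $L$ has a wider support than $K$, the condition $\sigma>0$ holds whenever $\kappa>0$ and $\operatorname{var}(Y\mid X)>0$ on $A$. The estimator is any measurable maximizer of $S$. Its definition when some fitted value is undefined or outside $J$ is immaterial, as shown at the start of Appendix C.

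## B Appendix: Technical lemmas

Write $V_i=X_i\theta$. Call a function $\varphi(Y,X)$ *tame* if $E(|\varphi|^q\mid X)$ is bounded for every $q$, and *centred* if $E(\varphi\mid X)=0$. The variables $\varepsilon$, $\xi$, $\ell$ and $\zeta=I_A(X)\psi_{22}(Y,r(T))+\kappa$ are tame and centred. Every tame variable is $O_\prec(1)$.

Three elementary properties of $\prec$ will be used.

* It is preserved by maxima over $n^C$ indices.
* By a grid argument, a bound of size at least $n^{-C}$ holds simultaneously for all $\theta\in\Theta$ if both sides have Lipschitz constants $O_\prec(n^C)$.
* Suppose $|W|\le n^C\max_i(1+|Y_i|)^C$ and $w\ge n^{-C}$ is nonrandom. Then $W\prec w$ if and only if $\|W\|_q=O(n^\gamma w)$ for all $q$ and all $\gamma>0$.

**Lemma B.1** *Let $q\ge2$.*

*a) Let $\varphi$ be tame and let $\widetilde K$ be bounded with compact support. Then $n^{-1}\sum_j\varphi_j\widetilde K_h(v-V_j)$ is within $C_q(nh)^{-1/2}$ of its mean in $L^q$, uniformly in $v\in\mathbb R$ and $\theta\in\mathbb R^p$. In particular, the number of $V_j$ within $Ch$ of $v$ has $L^q$ norm $O(nh)$.*

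*b) Let $\varphi,\varphi'$ be tame and centred, and let the coefficients $w_i,w_{ij}$ depend only on $X_1,\dots,X_n$. Conditionally on these covariates,*

$$
\Big\|\sum_iw_i\varphi_i\Big\|_q^2\le C_q\sum_iw_i^2,\qquad\Big\|\sum_{i\ne j}w_{ij}\varphi_i\varphi_j'\Big\|_q^2\le C_q\sum_{i\ne j}w_{ij}^2.
$$

*c) Let $F$ be a function of the sample, and let $F^{(k)}$ be its value when observation $k$ is replaced by an independent copy. Then*

$$
\|F-EF\|_q\le C_q\Big\|\Big\{\sum_k(F-F^{(k)})^2\Big\}^{1/2}\Big\|_q.
$$

**Proof.** The densities $f_\theta$ are uniformly bounded. Rosenthal's inequality therefore bounds the norm in a) by $C_q(nh)^{-1}\{(nh)^{1/2}+(nh)^{1/q}\}$.

For martingale differences $d_i$, the inequalities of Burkholder and Minkowski give $\|\sum d_i\|_q^2\le C_q\sum\|d_i\|_q^2$. One application gives the first bound in b). Two applications, made separately for $i<j$ and $i>j$, give the second.

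Part c) is Theorem 2 of Boucheron, Bousquet, Lugosi and Massart (2005), combined with Jensen's inequality. ■

The next lemma controls the boundary of $A$. Fix a large constant $C_0$. For $e>0$, let $\omega(t)$ be the Lebesgue measure of the set of $z$ such that $I_A(\cdot,z)$ is not constant on $[t-C_0e,t+C_0e]$.

**Lemma B.2** *We have $\omega\le C$ and $\int\omega\le Ce$. Suppose $\varphi(t,z)$ is bounded, vanishes off $A$, and is uniformly Lipschitz in $t$ on the components of $A_z$. Then*

$$
\int\sup_{|t'-t|\le C_0e}|\varphi(t',z)-\varphi(t,z)|\,dz\le C\{e+\omega(t)\}.
$$

**Proof.** Only a bounded set of $z$ matters, and each $A_z$ has at most $2k_0$ boundary points. Fubini's theorem gives the bounds on $\omega$. The supremum in the display is at most $C$ for the $z$ counted by $\omega(t)$, and at most $Ce$ for the others. ■

## C Appendix: The expansion of $S(\theta)$

By Assumption A.2, the functions

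$$
g_{k,\theta}(v)=\int E(Y^k\mid T=v-z^\top\delta,Z=z)\,g(v-z^\top\delta,z)\,dz,\qquad k\ge0,
$$

have bounded derivatives of every order in $(\theta,v)$. Here $g_{0,\theta}=f_\theta$ and $g_{1,\theta}=r_\theta f_\theta$. Differentiating their ratio shows that $\nabla_\theta\{r_\theta(x\theta)\}=D(x)$ at $\theta_0$. Hence

$$
r_\theta(x\theta)=r(t)+\delta^\top D(x)+O(|\delta|^2),\qquad x\in A,\ \theta\in\Theta.\tag{C.1}
$$

Together with $E(\xi\mid X)=0$, this also gives $\nabla M(\theta_0)=0$ and $\nabla^2M(\theta_0)=-H$.

Put $w_\theta=(r_\theta f_\theta,f_\theta)$ and $\widehat w^{\,i}(v)=(n-1)^{-1}\sum_{j\ne i}(Y_j,1)K_h(v-V_j)$. Let $\Phi(y,w)$ be $\psi(y,w_1/w_2)$ multiplied by a smooth cutoff in $w$. The cutoff equals one near the closure of $\{w_\theta(x\theta):x\in A,\theta\in\Theta\}$, and has compact support in $\{w_2>0,\ w_1/w_2\in J\}$.

By Lemma B.1a), $\widehat w^{\,i}(V_i)-w_\theta(V_i)\prec e_n$, simultaneously in $i$ and $\theta$. The same is true if one more observation is left out. On an overwhelming event, therefore, $S$ agrees on $\Theta$ with

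$$
\bar S(\theta)=\sum_iI_A(X_i)\,\Phi\big(Y_i,\widehat w^{\,i}(V_i)\big),
$$

and all denominators at points of $A$ exceed $c/2$.

**Lemma C.1** *We have $E\bar S(\theta)=nM_n(\theta)+O(1/n)$ uniformly on $\Theta$, for a function $M_n$ whose derivatives of each order are bounded uniformly in $n$. For large $n$, $M_n$ has a unique maximizer $\theta_h$ on $\Theta$, and (3.5) and (4.1) hold.*

**Proof.** Let $w_{\theta,h}=K_h*w_\theta$. For a multi-index $\nu$, let $\mu_\nu(\theta,v)=E\{\widehat w^{\,1}(v)-w_{\theta,h}(v)\}^\nu$. Fix an integer $j_0\ge4/\eta$ and define

$$
M_n(\theta)=\sum_{|\nu|<j_0}\frac1{\nu!}E\big[I_A(X)\,\partial_w^\nu\Phi(Y,w_{\theta,h}(X\theta))\,\mu_\nu(\theta,X\theta)\big].
$$

The function $\widehat w^{\,1}$ is independent of the first observation. Taylor's formula and Lemma B.1a) thus give $E\bar S/n-M_n=O((nh)^{-j_0/2})=O(n^{-2})$.

In the next two paragraphs, each $O$-term also bounds the derivatives of any fixed order. The raw moments of $(Y,1)K((v-X\theta)/h)$ have the form $h\int K^j(u)g_{k,\theta}(v-hu)\,du$. So the cumulants of order $j$ of $\widehat w^{\,1}(v)$ are $O((nh)^{1-j})$. It follows that $\mu_\nu=O((nh)^{-2})$ for $|\nu|\ge3$. The covariance matrix of $\widehat w^{\,1}(v)$ is

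$$
\frac{K_2}{nh}\,f_\theta(v)\,E\big[(Y,1)^\top(Y,1)\mid X\theta=v\big]+O(1/n).
$$

Also $w_{\theta,h}=w_\theta+\frac12K_1h^2w_\theta''+O(h^4)$. Substituting, and differentiating $\psi(y,w_1/w_2)$, we find

$$
M_n=M+h^2M^{(1)}+(nh)^{-1}M^{(2)}+O\big(h^4+(nh)^{-2}+n^{-1}\big),
$$

where

$$
\begin{aligned}
M^{(1)}(\theta)&=\tfrac12K_1E\big[I_A(X)\,\psi_2(Y,r_\theta(X\theta))\,(r_\theta''+2r_\theta'f_\theta'/f_\theta)(X\theta)\big],\\
M^{(2)}(\theta)&=\tfrac12K_2E\big[I_A(X)\,\psi_{22}(Y,r_\theta(X\theta))\,(v_\theta/f_\theta)(X\theta)\big].
\end{aligned}
$$

By Assumption A.6, for large $n$ the function $M_n$ is uniformly strictly concave on a fixed ball around $\theta_0$. Outside that ball it stays below its maximum by a fixed amount. This gives uniqueness and the first part of (3.5). Expanding $\nabla M_n(\theta_h)=0$ gives (4.1) with $\beta_j=H^{-1}\nabla M^{(j)}(\theta_0)$. The stated form of $\beta_1$ uses $E(\xi\mid X)=0$. The second part of (3.5) follows from the bound on third derivatives. ■

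**Proposition C.2** *The decomposition (3.4) holds for $\bar S$. Moreover,*

$$
\sup_{|\theta-\theta_h|\le e_n}|\nabla\rho_n(\theta)|\prec e_n^{1/2}\big(\sqrt n+h^{-3/2}\big).
$$

**Proof.** Fix $\theta$. Put $e=e_n+|\delta|$ and $\omega_k=\omega(T_k)$, and define

$$
F=\bar S(\theta)-\sum_iI_A(X_i)\psi(Y_i,r(T_i))-\delta^\top\sum_i\ell_i-U(\theta).
$$

Let $F_{-k}$ be the same expression with observation $k$ deleted from every sum, the factors $n-1$ being kept. We shall prove that

$$
F-F_{-k}\prec e^2+e\,\omega_k,\tag{C.2}
$$

and then apply Lemma B.1c).

Write $K_{ij}=K_h(V_i-V_j)/(n-1)$, and define $L_{ij}$ likewise. These weights are $O(1/(nh))$, and each row has $O_\prec(nh)$ nonzero entries. A nonzero entry forces $|T_i-T_j|\le C_0e$. Note also that $1/(nh)\le e^2$.

*The fitted values.* For $X_i\in A$, let $\widetilde f_i=\sum_{j\ne i,k}K_{ij}$, and let $\widetilde r_i$ be the fit at $V_i$ without observations $i$ and $k$. The case $i=k$ is allowed. Then $\widetilde r_i-r(T_i)=P_i+N_i$, where

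$$
P_i=\widetilde f_i^{-1}\sum_{j\ne i,k}K_{ij}\{r(T_j)-r(T_i)\},\qquad N_i=\widetilde f_i^{-1}\sum_{j\ne i,k}K_{ij}\varepsilon_j.
$$

Given $X_i$, the sum in $P_i$ has mean $f_\theta(V_i)\{r_\theta(V_i)-r(T_i)\}+O(e^2)$. The differences $r(T_j)-r(T_i)$ that occur in it are $O(e)$, so its fluctuation is $O_\prec(e(nh)^{-1/2})$. Lemma B.1a) and (C.1) now give

$$
\widetilde f_i=f(T_i)+O_\prec(e),\qquad P_i=\delta^\top D_i+O_\prec(e^2),\qquad N_i=\sum_{j\ne i,k}\frac{K_{ij}\varepsilon_j}{f(T_i)}+O_\prec(e^2).\tag{C.3}
$$

In particular $P_i,N_i\prec e$. Both $\widetilde f_i$ and $P_i$ depend only on the covariates.

*The summand of index $k$.* Taylor's formula and (C.3) give

$$
I_A(X_k)\{\psi(Y_k,\widetilde r_k)-\psi(Y_k,r(T_k))\}=\xi_k\delta^\top D_k+a_k\sum_{j\ne k}K_{jk}\varepsilon_j+O_\prec(e^2).\tag{C.4}
$$

*The other summands.* For $i\ne k$, inserting observation $k$ changes $\widetilde r_i$ by $K_{ik}(Y_k-\widetilde r_i)/(\widetilde f_i+K_{ik})$. Since $\sum_iK_{ik}^2\prec e^2$, the total change in these summands is

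$$
\sum_{i\ne k}I_A(X_i)\,\psi_2(Y_i,\widetilde r_i)\,K_{ik}\frac{Y_k-\widetilde r_i}{\widetilde f_i}+O_\prec(e^2).
$$

For $X_i\in A$, substitute

$$
\psi_2(Y_i,\widetilde r_i)=\xi_i+(\zeta_i-\kappa_i)(P_i+N_i)+O_\prec(e^2),\qquad Y_k-\widetilde r_i=\varepsilon_k+r(T_k)-r(T_i)-P_i-N_i.
$$

The total change becomes

$$
\varepsilon_k\sum_{i\ne k}K_{ik}a_i+E_1+E_2-E_3+O_\prec(e^2),\tag{C.5}
$$

where, with sums over $i\ne k$ such that $X_i\in A$,

$$
E_1=\sum_iK_{ik}\xi_i\Big\{\varepsilon_k\Big(\frac1{\widetilde f_i}-\frac1{f(T_i)}\Big)+\frac{r(T_k)-r(T_i)-P_i-N_i}{\widetilde f_i}\Big\},
$$

$$
E_2=\varepsilon_k\sum_iK_{ik}\zeta_i\frac{P_i+N_i}{f(T_i)},\qquad E_3=\varepsilon_k\sum_iK_{ik}\kappa_i\frac{P_i+N_i}{f(T_i)}.
$$

Apart from the factor $\varepsilon_k\prec1$, the terms of $E_1$ and $E_2$ are of the two types in Lemma B.1b). Those without $N_i$ are linear forms with $O_\prec(nh)$ coefficients of size $O_\prec(e/(nh))$. Those with $N_i$ are off-diagonal bilinear forms with $O_\prec((nh)^2)$ coefficients of size $O_\prec((nh)^{-2})$. Hence $E_1,E_2\prec e^2$.

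In $E_3$, insert (C.3). Apply Lemma B.1a) conditionally on $X_k$, and Lemma B.2 to $\kappa Dg/f$. This gives

$$
\sum_{i\ne k}K_{ik}\frac{\kappa_iD_i}{f(T_i)}=E(\kappa D\mid T=T_k)+O_\prec(e+\omega_k).
$$

Next, $b(t)=\int(\kappa g/f^2)(t,z)\,dz$. Apply Lemma B.1a) conditionally on $(X_j,X_k)$, and Lemma B.2 to $\kappa g/f^2$. For $j\ne k$ we get

$$
\sum_{i\ne j,k}K_{ik}K_{ij}\frac{\kappa_i}{f(T_i)^2}=b_kL_{jk}+O_\prec\Big(\frac{e+\omega_k}{nh}\Big)=\frac{b_j+b_k}2L_{jk}+O_\prec\Big(\frac{e+\omega_k}{nh}\Big).
$$

These errors depend only on the covariates, and vanish unless $|V_j-V_k|\le Ch$. By Lemma B.1b), their sum against the $\varepsilon_j$ is $O_\prec((e+\omega_k)(nh)^{-1/2})$. Thus

$$
E_3=\varepsilon_k\,\delta^\top E(\kappa D\mid T=T_k)+\varepsilon_k\sum_{j\ne k}\frac{b_j+b_k}2L_{jk}\varepsilon_j+O_\prec(e^2+e\omega_k).\tag{C.6}
$$

The leading terms of (C.4) and (C.5), with (C.6) inserted, add up to $\delta^\top\ell_k$ plus the terms of $U(\theta)$ that involve observation $k$. This proves (C.2).

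*The order of $\rho_n$.* Lemma B.2 and Bernstein's inequality give $\sum_k\omega_k^2\prec ne$. Since $e$ is bounded, $\sum_k(F-F_{-k})^2\prec ne^3$. The same argument bounds $\sum_k(F^{(k)}-F_{-k})^2$. Lemma B.1c) then yields $F-EF\prec\sqrt n\,e^{3/2}$.

Both $\ell$ and $U(\theta)$ have mean zero. So Lemma C.1 gives (3.4), with $S_0$ equal to $\sum_iI_A(X_i)\psi(Y_i,r(T_i))$ minus its mean.

A derivative of order $j$ of $\widehat w^{\,i}(X_i\theta)$ with respect to $\theta$ is $O_\prec(h^{-j})$. Together with Lemmas C.1 and D.2, this gives

$$
\sup_\Theta|\partial^\nu\rho_n|\prec nh^{-|\nu|}\qquad\text{for every }\nu.\tag{C.7}
$$

The same bounds hold on any fixed ball containing $\Theta$. The grid argument therefore makes (3.4) simultaneous in $\theta$.

*The order of $\nabla\rho_n$.* Taylor's formula and the equivalence of norms on polynomials of degree less than $j$ give

$$
|\nabla\rho_n(\theta)|\le C_j\Big\{t^{-1}\sup|\rho_n|+t^{j-1}\max_{|\nu|=j}\sup|\partial^\nu\rho_n|\Big\},
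$$

the suprema being over the ball of radius $t$ around $\theta$. Take $t=hn^{-\gamma}$ and $j\ge1+1/\gamma$. By (3.4) and (C.7), the right side is $O_\prec(n^\gamma\sqrt n\,e_n^{3/2}/h+1/h)$ when $|\theta-\theta_h|\le e_n$. Now $\gamma>0$ is arbitrary, $\sqrt n\,e_n^{3/2}\ge1$, and $\sqrt n\,e_n/h=\sqrt n+h^{-3/2}$. ■

## D Appendix: Gaussian approximation of $U(\theta)$

For distinct $\lambda_1,\dots,\lambda_k>0$, let $Q^{(j)}=Q_{12}(\cdot/\lambda_j)/\lambda_j$. Define $R_{jl}$ by (3.3), with $Q^{(j)}$ and $Q^{(l)}$ as the two factors.

**Lemma D.1** *The $R_{jl}$ are the covariance functions of jointly stationary Gaussian fields with smooth paths, and $|R_{jl}(s)|\le C/|s|$. We have $|R(s)|<R(0)$ for $s\ne0$, and $\Gamma$ is positive definite. For $j\ne l$,*

$$
\sup_s|R_{jl}(s)|<\{R_{jj}(0)R_{ll}(0)\}^{1/2}.
$$

**Proof.** The number $R_{jl}(s'-s)$ is the inner product of $Q^{(j)}(\cdot+(Z_1-Z_2)^\top s)$ and $Q^{(l)}(\cdot+(Z_1-Z_2)^\top s')$ in the $L^2$ space defined by (3.3). So the $R_{jl}$ form a covariance. They are smooth because $K$ is smooth and $Z$ is bounded.

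The integrand of $R_{jl}(s)$ vanishes unless $|(Z_1-Z_2)^\top s|\le C$. Since $g$ is bounded with bounded support, $|R_{jl}(s)|\le C/|s|$.

As $\sigma>0$, the compactly supported function $Q_{12}(\cdot)$ is nonzero with positive probability. For $s\ne0$, $(Z_1-Z_2)^\top s\ne0$ almost surely. A nonzero translation moves the support of $Q_{12}$, and a dilation changes its diameter. So the Cauchy–Schwarz inequality is strict in both cases of the statement. Continuity and decay make it uniform in $s$ when $j\ne l$. Finally, for $s\ne0$,

$$
s^\top\Gamma s=\frac12\iint f(t)^2E\big[\{(Z_1-Z_2)^\top s\}^2Q_{12}'(v)^2\mid T_1=T_2=t\big]\,dv\,dt>0.\qquad■
$$

**Lemma D.2** *For every $\nu$, $q$ and $\gamma>0$, the variable $\sup_{s\in\mathbb R^p}|\partial^\nu G_n(s)|/(1+|s|)^\gamma$ is bounded in $L^q$, uniformly in $n$. The same holds for $G$. In particular, $\partial^\nu U\prec h^{-1/2-|\nu|}$, simultaneously on any bounded set.*

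**Proof.** Given the covariates, $\partial^\nu G_n(s)$ is a sum of bilinear forms as in Lemma B.1b). The coefficients are $O(n^{-1}h^{-1/2})$. By Lemma B.1a), the number of nonzero coefficients has $L^q$ norm $O(n^2h)$. Hence $\sup_{n,s}\|\partial^\nu G_n(s)\|_q<\infty$.

For $q>p$, Sobolev's inequality gives the same bound for the supremum over any unit cube. Sum the $q$th powers over all lattice cubes, with weights $(1+|s|)^{-\gamma q}$ and $\gamma q>p$. The same steps apply to $G$. ■

The next lemma uses Lindeberg's replacement method. Its combination with smooth maxima, in Section 4, follows Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013). Imai and Koike (2025) give general high-dimensional approximations for $U$-statistics with kernels depending on $n$. A direct proof is short in our case.

**Lemma D.3** *Let $\mathcal S$ be a set of at most $n^C$ points with $|hs|\le e_n$. Put*

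$$
\Xi_n=\Big(n^{-1/2}\sum_i\ell_i,\ (G_n(s))_{s\in\mathcal S}\Big),\qquad\Xi=\big(W,\ (G(s))_{s\in\mathcal S}\big),
$$

*where $W\sim\mathcal N(0,\Sigma)$ is independent of $G$. Let $\Lambda\ge1$. Suppose that, for $j=2,3$, the absolute values of the partial derivatives of order $j$ of a bounded function $F$ sum to at most $C\Lambda^j$ everywhere. Then*

$$
|EF(\Xi_n)-EF(\Xi)|\le C\Lambda^3e_n^{1/3}.
$$

*The restriction on $\mathcal S$ may be relaxed to $|hs|\le Ce_n$. The bound also holds jointly for the $k$ kernels $K(\cdot/\lambda_j)/\lambda_j$, with the fields of Lemma D.1 translated by $(\theta_{\lambda_jh}-\theta_0)/h$. Finally, $(n^{-1/2}\sum_i\ell_i,G_n)$ converges in law to $(W,G)$, in the $C^1$ topology on compact sets.*

**Proof.** Write $G_n(s)=\sum_{i<l}U_{il}(s)$. We first show that

$$
E[U_{12}(s)U_{12}(s')]=\frac2{(n-1)^2}\{R(s'-s)+O(e_n)\}.\tag{D.1}
$$

Condition on $X_1,X_2$ and expand the product. Each term, multiplied by the two densities, is a product of two kernel factors and of two bounded functions $\varphi_1(t_1,z_1)$ and $\varphi_2(t_2,z_2)$. By Assumptions A.2–A.4, these functions have uniformly bounded variation in $t$.

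Substitute $t_2=t_1-hv+(z_1-z_2)^\top(\theta_h+hs-\theta_0)$. The kernel arguments become $v$ and $v+(z_1-z_2)^\top(s'-s)$. The shift $t_2-t_1$ is $O(e_n)$ and does not depend on $t_1$. Replacing $t_2$ by $t_1$ in $\varphi_2$ therefore changes the integral over $t_1$ by $O(e_n)$. This proves (D.1).

Now $\Xi_n=\sum_l\Delta_l$, where

$$
\Delta_l=\Big(n^{-1/2}\ell_l,\ \Big(\sum_{i<l}U_{il}(s)\Big)_{s\in\mathcal S}\Big)
$$

are martingale differences. By Lemma B.1, $\|\Delta_l\|_\infty\prec n^{-1/2}$. Let $E_l$ denote integration over observation $l$. The $(s,s')$ entry of $E_l(\Delta_l\Delta_l^\top)$ is $\sum_{i,j<l}E_l[U_{il}(s)U_{jl}(s')]$.

Each summand is a sum of terms $w(X_i,X_j)\varphi_i\varphi_j'$ with $\varphi,\varphi'\in\{\xi,\varepsilon\}$ and

$$
|w(X_i,X_j)|\le Cn^{-2}\,I\{|T_i-T_j|\le Ce_n\}.
$$

There are $O_\prec(n^2e_n)$ pairs for which this indicator is one. By Lemma B.1b), the terms with $i\ne j$ contribute $O_\prec(e_n^{1/2}/n)$. The terms with $i=j$ are independent, and their sum is within $O_\prec(n^{-3/2})$ of $l-1$ times (D.1).

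The mixed entries are $n^{-1/2}\sum_{i<l}E_l[\ell_lU_{il}(s)]$. These are linear forms in the $\xi_i$ and $\varepsilon_i$ with coefficients $O(n^{-3/2}h^{1/2})$, so they are $O_\prec(h^{1/2}/n)$.

Let $\Delta_l'$ be centred Gaussian vectors, independent of each other and of the sample. Give $\Delta_l'$ the block diagonal covariance with blocks $\Sigma/n$ and $2(l-1)R(s'-s)/\{n(n-1)\}$. Then $\sum_l\Delta_l'$ has the law of $\Xi$. We have shown that the entries of $E_l(\Delta_l\Delta_l^\top)-\operatorname{var}(\Delta_l')$ are simultaneously $O_\prec(e_n^{1/2}/n)$.

Replace $\Delta_l$ by $\Delta_l'$ for $l=n,n-1,\dots,1$. At step $l$, expand $F$ to second order around $\sum_{i<l}\Delta_i+\sum_{i>l}\Delta_i'$. The first order terms have mean zero. For every $\gamma>0$, the second order terms and the remainders contribute in total at most

$$
Cn^\gamma\big(\Lambda^2e_n^{1/2}+\Lambda^3n^{-1/2}\big).
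$$

This gives the stated bound.

For two different kernels, the same substitution gives (D.1) with the translated $R_{jl}$ in place of $R$. No other step changes. Finally, the bound gives convergence of finite-dimensional laws, and Lemma D.2 gives tightness in $C^1$ on compact sets. ■

## E Appendix: The highest peak of a Gaussian field

We use two classical results. First, let $G$ be a centred stationary Gaussian field on $\mathbb R^p$ with smooth paths, unit variance and nondegenerate gradient. Suppose its correlation is less than one in absolute value off the origin, and is $O(1/|s|)$ at infinity. Then there is $C_G>0$ such that, with $\Psi(v)=C_Gv^{p-1}\exp(-v^2/2)$,

$$
P\Big(\max_{[0,1]^p}G>v\Big)\sim\Psi(v)\qquad\text{as }v\to\infty,\tag{E.1}
$$

$$
P\Big(\max_{[0,m]^p}G\le v\Big)\to\exp(-\tau)\qquad\text{if }m\to\infty\text{ and }m^p\Psi(v)\to\tau\in(0,\infty)\tag{E.2}
$$

(Piterbarg (1996), Sections 7 and 14). Let $u=u(m)$ be the large solution of $m^p\Psi(u)=1$. Then $u^2\sim2p\log m$.

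Second, take two centred Gaussian vectors with unit variances and correlations $\varrho^0_{ij}$ and $\varrho^1_{ij}$. Put $\varrho_{ij}=\max(|\varrho^0_{ij}|,|\varrho^1_{ij}|)$. Their distribution functions at a point $(v_i)$ differ by at most

$$
\frac1{2\pi}\sum_{i<j}\frac{|\varrho^1_{ij}-\varrho^0_{ij}|}{(1-\varrho_{ij}^2)^{1/2}}\exp\Big\{-\frac{v_i^2+v_j^2}{2(1+\varrho_{ij})}\Big\}\tag{E.3}
$$

(Leadbetter, Lindgren and Rootzén (1983), Theorem 4.2.1).

**Lemma E.1** *Let $G^{(1)},\dots,G^{(k)}$ be jointly Gaussian fields, each with a fixed law of the above type. Their joint law may depend on $n$, provided that for $j\ne l$*

$$
|\operatorname{corr}(G^{(j)}(s),G^{(l)}(s'))|\le\min\{\varrho,\ C/|s-s'-s_{jl}|\},
$$

*with fixed $\varrho<1$ and $C$, and arbitrary vectors $s_{jl}$. Let $m_1,\dots,m_k\to\infty$ with bounded ratios, and let $u_j$ be the corresponding levels. Define*

$$
\mathcal M_j(B)=\sup_{x\in B}\big[u_j\{G^{(j)}(m_jx)-u_j\}-\tfrac12x^\top Hx\big].
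$$

*For bounded boxes $B_1,\dots,B_k$, the $2k$ variables $\mathcal M_j(B_j)$, $\mathcal M_j(B_j^c)$ are asymptotically independent. For $B=B_j$ or $B_j^c$,*

$$
P(\mathcal M_j(B)\le y)\to\exp\Big\{-\int_B\exp\big(-y-\tfrac12x^\top Hx\big)\,dx\Big\}.
$$

*This remains true if the sets are intersected with balls, centred at $0$, whose radii tend to infinity.*

**Proof.** Drop the index $j$ for the moment. We have $m^p\Psi(u+y/u)\to\exp(-y)$. For any fixed $y_0$ and all large $m$, we also have $m^p\Psi(u+y/u)\le C\exp(-y/2)$ for all $y\ge y_0$. Let $I$ be a box of fixed shape, and cover $mI$ by unit cubes. By (E.1), for large $m$ and wherever $I$ is placed,

$$
P\Big(\sup_{x\in I}u\{G(mx)-u\}>y\Big)\le C\,|I|\exp(-y/2),\qquad y\ge y_0.\tag{E.4}
$$

Sum (E.4) over unit cubes, with $y$ increased by the minimum of $x^\top Hx/2$ on each cube. This shows that deleting the exterior of a large ball changes the joint distribution function at a given point by an arbitrarily small amount. It also shows that the last assertion follows from the others. By (E.4) again, we may delete finitely many boxes of small total volume.

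We can thus replace $B_j$ and $B_j^c$ by finite unions of small closed cubes at positive distances from one another. On each cube, we bound $x^\top Hx/2$ above and below by constants. By (E.2), for each cube $I$,

$$
P\Big(\sup_{x\in I}u\{G(mx)-u\}\le y\Big)\to\exp\{-|I|\exp(-y)\}.
$$

The lemma follows by Riemann sums once these cube maxima are shown to be asymptotically independent.

Write $m=m_1$ and fix a small $\gamma\in(0,1)$. Replace each dilated cube by a grid of mesh $m^{-\gamma/(4p)}$. There are $O(m^{p+\gamma/4})$ grid points. By the gradient bound of Lemma D.2, which holds for any smooth stationary Gaussian field, the maxima change by $o_P(1/u)$.

Use (E.3) to compare the grid values with a vector in which different cubes, and different fields, are independent. Pairs within one cube of one field contribute nothing. All levels satisfy $v^2=(2p+o(1))\log m$. Pairs with absolute correlation at most $m^{-\gamma}$ therefore contribute at most

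$$
m^{2p+\gamma/2}\,m^{-\gamma}\,m^{-2p+o(1)}\to0.
$$

Distinct cubes of one field have correlations $O(1/m)$, so the remaining pairs involve two different fields. Each grid point belongs to $O(m^{p\gamma+\gamma/4})$ such pairs. They contribute at most

$$
m^{p+(p+1/2)\gamma}\,m^{-2p/(1+\varrho)+o(1)},
$$

which tends to zero for small $\gamma$, because $\varrho<1$. ■
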